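# On the Complexity of Optimization with Biased Gradients and Few Stiff Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of Ajalloeian and Stich for SGD with biased gradients grow linearly in the smoothness constant $L$. We show that, with the same oracle, a few large Hessian eigenvalues cost only logarithmic factors. Suppose that the Hessian has spectrum in $[-\ell,L]$ and at most $k$ eigenvalues above $\ell$, with unknown eigenvectors that may vary from point to point. For every relative bias $m<1$, we replace $L$ by $\ell\log^p(2L/\ell)$ in both the non-convex and the Polyak-Łojasiewicz (PL) bound, up to one further logarithm in the presence of noise. The error floor keeps its order, and neither $p$ nor the constants depend on the dimension.

For $m\le 1/100$ we obtain $p=k$, and we prove a matching lower bound for every $m>0$. In general $p\le 2(k+1)/(1-m)$. For $k\ge2$ we show that the exponent must diverge as $m\to1$.

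## 1 Introduction

Compressed, rounded and finite-difference gradients carry systematic errors. Ajalloeian and Stich (2020) model such an error as a bias of squared norm at most $m\|\nabla f\|^2+\zeta^2$, and prove that SGD tolerates every $m<1$. Their bounds are proportional to the largest curvature of $f$.

In many problems this curvature occurs in only a few directions. With exact derivatives, preconditioning removes it. A relative bias obstructs that remedy: the error permitted by the stiff part of the gradient can exceed all the rest of the gradient, and it can point anywhere. We show that the stiff directions can nevertheless be removed at polylogarithmic cost.

**Algorithm and Setting.** We minimize $f:\mathbb R^d\to\mathbb R$ starting from $x_0$, where $f(x_0)-f^\star\le F$ and $f^\star=\inf f$. Our only access to $f$ is the oracle
$$g(x,\xi)=\nabla f(x)+b(x)+n(x,\xi),$$
whose zero-mean noise $n$ has parameters $(M,\sigma^2)$, defined in Section 3. For fixed $m$, Theorems 4 and 6 of Ajalloeian and Stich (2020) give
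$$O\Big(\Big(M+1+\frac{\sigma^2}{\bar\epsilon}\Big)\frac{LF}{\bar\epsilon}\Big)\qquad\text{and}\qquad \tilde O\Big(\Big(M+1+\frac{\sigma^2}{\mu\bar\epsilon}\Big)\frac L\mu\Big)\tag{1}$$
oracle calls for non-convex and $\mu$-PL functions, respectively. Here $\bar\epsilon$ is the target accuracy plus the error floor. Our method replaces each SGD step by a local search, followed by a step that is safe for every function consistent with the replies.

**Contributions.**

- We prove a descent lemma with effective stepsize of order $1/\ell$ instead of $1/L$. It replaces $L$ by $\ell\log^p(2L/\ell)$ in both bounds of (1), independently of $d$ (Theorems 3 and 4).
- For $0<m\le1/100$ we determine the deterministic complexity of finding a stationary point up to a constant factor. We also show that the exponent must grow as $m\to1$ (Theorem 5).

These are results on oracle complexity. The constants depend only on $(k,m)$ but are very large. The problem parameters are assumed known, and we do not bound the arithmetic cost.

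## 2 Related work

Demidovich et al. (2023) analyze biased SGD under weaker assumptions on the oracle, with rates that still depend at least linearly on $L$. Shyam and Bullins (2026) show that the first bound in (1) is tight for additive bias and zero-respecting methods. An improvement therefore has to use a finer description of $f$ than $L$ alone.

For strongly convex functions with $\kappa=L/\mu$, Vasin, Tyurin and Gasnikov (2026) and Tyurin et al. (2026) obtain $\tilde O(\sqrt\kappa+m\kappa)$ calls under relative error. This is linear in $\kappa$ for fixed $m>0$. Vasin and Gasnikov (2026) prove a polynomial lower bound in $\kappa$ for linear-span methods when the spectrum is unrestricted.

The closest work is that of Doikov, Stich and Jaggi (2024). They replace $L$ by the same parameter $\ell$, using exact gradients, approximations of the leading part of the Hessian, and a Lipschitz Hessian. We need none of these. Gladin (2026) runs a cutting-plane method in a growing subspace, for convex problems with additively inexact subgradients.

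We use several known ideas:

- Local convexification follows Carmon et al. (2018).
- Nested searches that produce products of logarithms appear in Kelner et al. (2022) and Blanchard et al. (2023).
- Backtracking to survive wrong answers comes from noisy binary search (Feige et al., 1994).
- Our mean estimator is that of Nemirovski and Yudin (1983).
- The last step of our first lower bound is a resisting-oracle argument like that of Chewi et al. (2023).

## 3 Formal setting and assumptions

### 3.1 Regularity Assumptions

**Assumption 1** ($k$ stiff directions). The function $f$ is $C^2$, and $0<\ell\le L$. At every $x$, all eigenvalues of $\nabla^2f(x)$ lie in $[-\ell,L]$, and at most $k$ of them exceed $\ell$.

Every $C^2$ function with $L$-Lipschitz gradient satisfies this with $k=0$ and $\ell=L$.

**Assumption 2** ($\mu$-PL). For all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$.

### 3.2 Biased Gradient Estimators

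The oracle is that of Ajalloeian and Stich (2020). Each call draws a fresh $\xi$.

**Assumption 3** (noise). $\mathbb E\,n(x,\xi)=0$ and $\mathbb E\|n(x,\xi)\|^2\le M\|\nabla f(x)+b(x)\|^2+\sigma^2$.

**Assumption 4** (bias). $\|b(x)\|^2\le m\|\nabla f(x)\|^2+\zeta^2$, where $0\le m<1$.

From now on, $O(\cdot)$ hides constants that depend only on $(k,m)$. We put
$$\Lambda=\log_2\frac{2L}{\ell},\qquad p=\begin{cases}k,&m\le1/100,\\ \lfloor 2(k+1)/(1-m)\rfloor,&m>1/100,\end{cases}$$
as well as $\delta=(1-10^{-4})(1-m)$ and $C_0=2\cdot10^4$. Mini-batching absorbs the noise into the bias.

**Lemma 1.** *Let $Z>0$ satisfy $Z^2\ge C_0\zeta^2$, and let $0<\beta<1$. From $O((M+1+\sigma^2/Z^2)\log(2/\beta))$ calls at $y$ one can compute $g$ such that, with probability at least $1-\beta$,*
$$\|g-\nabla f(y)\|^2\le(1-\delta)\|\nabla f(y)\|^2+10^{-4}Z^2.\tag{2}$$
*If $M=\sigma=0$, one call suffices and (2) always holds.*

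We call this operation a *probe* at $y$, and $g$ its *reply*.

## 4 Biased Descent Framework

For a gradient scale $Z>0$, define
$$\eta=\frac{\delta}{2000},\qquad \vartheta=\frac{\eta^2}{192\cdot4^k(k+1)^3},\qquad r=\frac{\vartheta Z}{\ell},\qquad\gamma=\frac{\vartheta^2}{2\ell}.$$
Thus $\gamma$ is of order $1/\ell$, and $\gamma Z^2=\ell r^2/2$.

> **Algorithm 1.** Input: $x_0$, scales $(Z_t)$, and $\omega\in[0,1/8]$. For $t=0,1,\dots$, with $Z=Z_t$:
>
> 1. Probe points $y_j\in B(x_t,2r)$, chosen as in Appendix A.4.
> 2. Let $\mathcal F$ be the convex hull of the functions that satisfy Assumption 1 and satisfy (2) at these probes.
> 3. Choose $x_{t+1}$ and weights $\pi_j$ by the minimax problem over $\mathcal F$ in Appendix A.5.

### 4.1 Modified Descent Lemma

The next lemma is the main step. Proofs omitted here are in the appendix.

**Lemma 2.** *Whatever the replies, one iteration from $x$ makes $O(\Lambda^p)$ probes. It returns $x^+\in B(x,2r)$ and weights $\pi_j\ge0$ with $\sum_j\pi_j\le1$. If $f$ satisfies Assumption 1 and (2) holds at all these probes, then*
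$$f(x^+)\le f(x)-\gamma Z^2+\sum_j\pi_j\Big[4\gamma Z^2-\frac{\gamma\delta}2\|\nabla f(y_j)\|^2+\omega\big(f(y_j)-f(x)\big)\Big].\tag{3}$$

### 4.2 Gradient Norm Convergence

**Theorem 3.** *Let Assumptions 1, 3 and 4 hold. For $\epsilon>0$, put $\bar\epsilon=\epsilon+\frac{\zeta^2}{1-m}$ and $Q=2L/\ell+LF/\bar\epsilon$. Then*
$$T=O\Big(\Big(M+1+\frac{\sigma^2}{\bar\epsilon}\Big)\Big(1+\frac{\ell F}{\bar\epsilon}\Big)\Lambda^p\log Q\Big)$$
*oracle calls suffice to obtain $\mathbb E\|\nabla f(x_{\rm out})\|^2\le C\bar\epsilon$, where $C$ is an absolute constant. If $M=\sigma=0$, the factor $\log Q$ can be dropped and the query points are deterministic.*

*Proof.* Take $\omega=0$ and $Z^2=C_0(1-m)\bar\epsilon$, and run $S=\lfloor F/(\gamma Z^2)\rfloor+1$ iterations. Output the probe point $y_{t,j}$ with probability proportional to $\pi_{t,j}$, or $x_0$ if all weights vanish.

Suppose that every probe satisfies (2). Summing (3) gives
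$$\gamma\sum_{t,j}\pi_{t,j}\Big(4Z^2-\frac\delta2\|\nabla f(y_{t,j})\|^2\Big)\ge S\gamma Z^2-F>0.$$
So the total weight is positive, and the weighted mean of $\|\nabla f(y_{t,j})\|^2$ is at most $8Z^2/\delta\le9C_0\bar\epsilon$.

In every run the output lies within $2rS$ of $x_0$. Since $\|\nabla f(x_0)\|^2\le2LF$, its squared gradient norm is $O(Q^4)\bar\epsilon$. There are $O(S\Lambda^p)=O(Q^2)$ probes. With $\beta$ a small multiple of $Q^{-6}$ in Lemma 1, failures contribute at most $\bar\epsilon$ to the expectation. ∎

For $k=0$ and $\ell=L$, this is the first bound in (1), up to $\log Q$ and the dependence of the constant on $m$. For fixed $k$ and $\ell$, the dependence on $L$ drops from linear to polylogarithmic.

### 4.3 Convergence under PL condition

By increasing $\ell$ if necessary, we may assume $\mu\le\ell$.

**Theorem 4.** *Let Assumptions 1–4 hold with $\mu\le\ell$. For $\epsilon>0$, put $\bar\epsilon=\epsilon+\frac{\zeta^2}{\mu(1-m)}$ and $Q=2L/\mu+F/\bar\epsilon$. After*
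$$T=O\Big(\Big((M+1)\log\Big(2+\frac F{\bar\epsilon}\Big)+\frac{\sigma^2}{\mu\bar\epsilon}\Big)\frac\ell\mu\,\Lambda^p\log Q\Big)$$
*oracle calls, the last iterate satisfies $\mathbb Ef(x_{\rm out})-f^\star\le C\bar\epsilon$, where $C$ is an absolute constant. If $M=\sigma=0$, the factor $\log Q$ can be dropped.*

*Proof.* Take $\omega=\gamma\delta\mu\le1/8$, $F_t=(1-\omega/4)^tF$ and $Z_t^2=\delta\mu F_t/4$. Iterate as long as $Z_t^2\ge C_0(1-m)\mu\bar\epsilon$.

Suppose that every probe satisfies (2). Write $\Delta_t=f(x_t)-f^\star$ and $\Pi=\sum_j\pi_{t,j}$. By (3) and the PL condition,
$$\Delta_{t+1}\le(1-\Pi\omega)\Delta_t+\Pi\omega F_t-\omega F_t/4.$$
Hence $\Delta_t\le F_t$ by induction. At termination $F_t\le5C_0\bar\epsilon$.

There are $O((\ell/\mu)\log(2+F/\bar\epsilon))$ iterations, and summing a geometric series gives $\sum_tZ_t^{-2}=O(\ell/(\mu^2\bar\epsilon))$. Each step has length $O(\sqrt{\mu F}/\ell)$, so in every run
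$$f(x_{\rm out})-f^\star\le2F+L\|x_{\rm out}-x_0\|^2\le Q^{O(1)}\bar\epsilon.$$
Thus $\beta=Q^{-O(1)}$ makes the contribution of failures at most $\bar\epsilon$. Lemma 1 gives the number of calls. ∎

### 4.4 Tightness of the Exponent

Let $M=\sigma=\zeta=0$. A method *succeeds* if it queries a point with $\|\nabla f\|^2\le\epsilon$. Its output counts as a query.

**Theorem 5.** *Consider problems that satisfy Assumptions 1 and 4.*

*(i) Let $k\ge1$ and $0<m<1$. If $L/\ell$ and $\ell F/\epsilon$ exceed a constant depending on $(k,m)$, every deterministic method needs*
$$\Omega\big((\ell F/\epsilon)\,\Lambda^k\big)$$
*queries in the worst case.*

*(ii) Let $k\ge2$ and $s=\lfloor1/(20\sqrt{1-m})\rfloor\ge3$. There are parameters with $L/\ell\to\infty$ and $\ell F/\epsilon=\Theta(\Lambda^{s/2})$ for which every randomized method with success probability at least $2/3$ needs*
$$\Omega\big((\ell F/\epsilon)\,\Lambda^{s/2}\big)$$
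*queries.*

For $0<m\le1/100$, Theorem 3 and part (i) show that the dimension-free deterministic complexity in this parameter range is
$$\Theta\Big(\frac{\ell F}{\epsilon}\log^k\frac{2L}\ell\Big).$$
By part (ii), no exponent that depends on $k$ alone works for all $m<1$.

## 5 Discussion of Examples

### 5.1 Penalties and soft maxima

Let $f(x)=f_0(x)+P(Ax)$, where $\|\nabla^2f_0\|\le\ell$, $P$ is a smooth convex penalty, and $A$ is an unknown matrix of rank $k$. Assumption 1 holds, and the curvature of the penalty enters our bounds only through logarithms.

The stiff directions may also rotate. Let $f=\nu\log\sum_{i=0}^ke^{f_i/\nu}$ be the soft maximum of losses with $\|\nabla f_i\|\le G$ and $\|\nabla^2f_i\|\le\ell$. Its Hessian is a convex combination of the $\nabla^2f_i$, plus a positive semidefinite matrix of rank at most $k$ and norm at most $G^2/\nu$. The first bound in (1) is linear in $1/\nu$, whereas Theorem 3 is polylogarithmic in $1/\nu$.

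### 5.2 Rounding and compression

| Oracle | $m$ | $\zeta^2$ | Valid exponent |
|---|---|---|---|
| Coordinatewise rounding with relative error $u\le0.1$ | $u^2$ | $0$ | $k$ |
| Additive error of norm at most $\zeta$ | $0$ | $\zeta^2$ | $k$ |
| Keeping the largest fraction $\phi$ of the coordinates | $1-\phi$ | $0$ | $\lfloor2(k+1)/\phi\rfloor$ |

Theorem 5 concerns the worst oracle with a given $m>0$. A particular compressor may allow a smaller exponent.

## 6 Conclusion

A biased gradient oracle suffices to remove any fixed number of large Hessian eigenvalues from the non-convex and PL complexity bounds, at a polylogarithmic and dimension-free cost. For small positive relative bias, the exponent of the logarithm is exactly the number of eigenvalues removed. For fixed $k\ge2$ and $m\to1$, the best exponent has order between $(1-m)^{-1/2}$ and $(1-m)^{-1}$. Closing this gap and finding a practical method remain open.

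## References

- A. Ajalloeian, S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- M. Blanchard, J. Zhang, P. Jaillet. Memory-constrained algorithms for convex optimization via recursive cutting-planes. NeurIPS, 2023.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. SIAM J. Optim., 2018.
- S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. ALT, 2023.
- Y. Demidovich, G. Malinovsky, I. Sokolov, P. Richtárik. A guide through the zoo of biased SGD. NeurIPS, 2023.
- N. Doikov, S. U. Stich, M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843, 2024.
- K. Fan. Minimax theorems. Proc. Natl. Acad. Sci. USA, 1953.
- U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.
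- E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448, 2026.
- J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan. Big-step-little-step: Efficient gradient methods for objectives with multiple scales. COLT, 2022.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- A. Shyam, B. Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.
- A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.
- A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
- A. Vasin, A. Tyurin, A. Gasnikov. Adaptive first-order methods with composite gradient error. arXiv:2610.24863, 2026.

## A Deferred Proofs for the Upper Bounds

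Fix the current point $x$ and scale $Z$. For $f$ with Hessian spectrum in $[-\ell,L]$, write
$$\varphi=f+\ell\|\cdot-x\|^2,$$
and define $\varphi_i$ and $\tilde\varphi$ from $f_i$ and $\tilde f$ in the same way. The function $\varphi$ is $\ell$-strongly convex and $3L$-smooth. On $B(x,2r)$ we have $\|\nabla\varphi-\nabla f\|\le4\ell r\le\eta Z$. We write $P_V$ for the orthogonal projection onto a subspace $V$.

### A.1 Proof of Lemma 1

Let $u=\nabla f(y)$, $h=u+b(y)$, $\tau=(1-m)/(16C_0)$ and $\Delta=\tau(\|h\|+Z)/4$. By Chebyshev's inequality, the mean of $O(M+1+\sigma^2/Z^2)$ calls is within $\Delta$ of $h$ with probability at least $3/4$.

Form $O(\log(2/\beta))$ independent means. By Hoeffding's inequality, more than half are within $\Delta$ of $h$, except with probability $\beta$. Around each mean take the smallest ball containing more than half of the means, and select the mean with the smallest radius. This radius is at most $2\Delta$, so the selected mean is within $3\Delta$ of $h$.

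Let $g$ be this mean, rounded to a fixed countable grid with error at most $\tau Z/4$. The rounding makes all later choices measurable. Since $\|b(y)\|\le\|u\|+Z$, we have $\|g-h\|\le4\Delta\le2\tau(\|u\|+Z)$. Therefore
$$\|g-u\|^2\le m\|u\|^2+\zeta^2+16\tau(\|u\|^2+Z^2),$$
which implies (2). Without noise, take $g=h$. ∎

### A.2 Nearby gradients are close to a low-dimensional subspace

**Lemma 6.** *Let $f$ satisfy Assumption 1, and let $u_0=\nabla\varphi(y_0)$ have the least norm among the gradients of $\varphi$ on $B(x,2r)$. There is a subspace $W^0$ of dimension at most $k$ such that*
$$\operatorname{dist}(\nabla\varphi(y)-u_0,W^0)\le\eta\max\{\|\nabla\varphi(y)\|,Z\}\qquad\text{for all }y\in B(x,2r).$$

*Proof.* Let $\varphi^*$ be the convex conjugate, and put
$$D(v)=\varphi^*(u_0+v)-\varphi^*(u_0)-\langle y_0,v\rangle.$$
This function is nonnegative, $C^2$ and strongly convex, with $D(0)=0$. Its Hessians are inverses of Hessians of $\varphi$, so each has at most $k$ eigenvalues below $1/(3\ell)$. The set $S=\{D\le8rZ\}$ is compact and convex.

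For $y\in B(x,2r)$, put $v=\nabla\varphi(y)-u_0$ and $w=\max\{\|\nabla\varphi(y)\|,Z\}$. Then
$$D(v)\le\langle\nabla D(v),v\rangle=\langle y-y_0,v\rangle\le8rw,$$
so $Zv/w\in S$. It therefore suffices to show that $S$ lies within $\eta Z$ of a subspace of dimension at most $k$.

Choose $v_1,\dots,v_{k+1}\in S$ greedily, so that $v_i$ maximizes the distance $h_i$ to the span of its predecessors. The $h_i$ are nonincreasing, and $S$ lies within $h=h_{k+1}$ of $W^0=\operatorname{span}(v_1,\dots,v_k)$. Suppose that $h>0$.

In the Gram–Schmidt basis, $U=[v_1,\dots,v_{k+1}]$ equals $\operatorname{diag}(h_i)\,G$, where $G$ is unit upper triangular with entries of modulus at most one. Back substitution bounds the absolute row and column sums of $G^{-1}$ by $2^k$. Hence $\|Ut\|\ge2^{-k}h\|t\|$.

The range of $U$ has dimension $k+1$, so at every point it contains a direction in which $D$ has curvature at least $1/(3\ell)$. The convex function $t\mapsto D(Ut)$ thus has Laplacian at least $4^{-k}h^2/(3\ell)$. Its values lie in $[0,8rZ]$ on the simplex $\{t\ge0,\ \sum t_i\le1\}$, which contains a ball of radius $1/(2k+2)$. The mean value inequality on this ball gives
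$$8rZ\ge\frac{4^{-k}h^2}{3\ell}\cdot\frac1{8(k+1)^3}.$$
By the definitions of $r$ and $\vartheta$, this says $h\le\eta Z$. ∎

### A.3 A search that tolerates wrong answers

Let $E$ be an affine subspace of dimension $s$, and let $c\in(0,1]$ be a *margin*. Balls and gradients in this subsection are taken within $E$. A query $y\in E$ receives an arbitrary answer $(e,w)$, with $e$ parallel to $E$, $\|e\|\le1$ and $w\ge Z$. A procedure makes finitely many queries and gives them nonnegative weights that sum to one.

A *candidate* for a run is a strongly convex, $3L$-smooth function $\varphi$ on $E$ with $\|\nabla\varphi(y)\|\le w$ at every query. Its *loss* is the weighted average of
$$\big(c-\langle\nabla\varphi(y),e\rangle/w\big)_+.$$
The candidates form a convex set, on which the loss is convex.

**Lemma 7.** *There are constants $C_s(c),\varepsilon_s(c)>0$ and deterministic procedures with the following properties.*

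*(a) For $R_0\le r$, $\mathrm{Search}(z_0,R_0)$ makes at most $C_s(c)\Lambda^s$ queries, all in $B(z_0,2R_0)$. Every candidate whose minimizer lies in $B(z_0,R_0)$ has loss at least $\varepsilon_s(c)$.*

*(b) Let $s\ge1$ and $R\le2r$, and let $K\ne\emptyset$ lie in a ball of radius $R$. $\mathrm{Compare}(K,R)$ makes at most $C_s(c)\Lambda^{s-1}$ queries, all within $R/2$ of $K$. If two candidates have loss below $11\varepsilon_s(c)$ and the first has its minimizer in $K$, then their minimizers are at most $R/4$ apart.*

*Proof.* For $s=0$, one query gives loss $c$. For $s\ge1$, we derive (b) from (a) in dimension $s-1$, and then (a) from (b).

**Definition of Compare.** Put $J=\lceil224/c\rceil$ and $\rho=R/(4J)$. Take a $(c\rho/16)$-net inside the closed $R/4$-neighborhood of $K$, of cardinality bounded in terms of $(s,c)$. For every pair $o^-,o^+$ of net points at distance in $[\rho/2,2\rho]$, run Search on their bisecting hyperplane $H$. Use their midpoint as center, radius $3\rho$ and margin $c/58$.

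Each resulting query $y$ is within $7\rho$ of $o^\pm$, hence within $R/2$ of $K$. The vectors $y-o^\pm$ have opposite components normal to $H$, of length at least $\rho/4$. Given the answer $(e,w)$, we can therefore choose $o\in\{o^-,o^+\}$ and $\tau\in[0,4/\rho]$ such that
$$e'=e+\tau(y-o)$$
is parallel to $H$. We have $\|e'\|\le29$, and we pass $(e'/29,w)$ to the inner search.

Give all inner searches equal total weight. Let $N_0=N_0(s,c)$ bound their number, and set
$$11\varepsilon_s(c)=\min\{\varepsilon_{s-1}(c/58)/N_0,\ c/2\}.$$

**Proof of (b).** Let $\varphi_0,\varphi_1$ be the two candidates. Every mixture $\varphi_t=(1-t)\varphi_0+t\varphi_1$ is a candidate with loss below $11\varepsilon_s(c)$. Its minimizer $a_t$ is continuous in $t$. Suppose that $\|a_1-a_0\|>R/4=J\rho$.

Starting from $t_0=0$, let $t_{i+1}$ be the first later time with $\|a_{t_{i+1}}-a_{t_i}\|=\rho$. The times $t_1,\dots,t_J$ exist, and their minimizers lie within $R/4$ of $K$. Two consecutive times $t^-,t^+$ differ by at most $1/J$.

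Choose net points $o^\pm$ within $c\rho/16$ of $a_{t^\pm}$. This pair is used by Compare, and its hyperplane $H$ separates $a_{t^-}$ from $a_{t^+}$. For some $t\in[t^-,t^+]$, the minimizer $a_t$ therefore lies on $H$, within $3\rho$ of the midpoint.

Consider a query of this inner search, and let $t'\in\{t^-,t^+\}$ correspond to the chosen $o$. Convexity gives $\langle\nabla\varphi_{t'}(y),y-a_{t'}\rangle\ge0$. Also $\|\nabla\varphi_t(y)-\nabla\varphi_{t'}(y)\|\le2w/J$. Hence
$$\langle\nabla\varphi_t(y),y-o\rangle\ge-w\Big(\frac{c\rho}{16}+\frac{14\rho}J\Big)\ge-\frac{wc\rho}8,$$
and so $\langle\nabla\varphi_t(y),e'\rangle\ge\langle\nabla\varphi_t(y),e\rangle-cw/2$.

At each such query, the inner loss of $\varphi_t|_H$ is thus at most the outer loss of $\varphi_t$. By (a) on $H$, the loss of $\varphi_t$ in Compare is at least $\varepsilon_{s-1}(c/58)/N_0$. This is a contradiction.

**Definition of Search.** Start from $(z,R)=(z_0,R_0)$ and perform $N=\lceil2\Lambda+2\log_2(32/c)\rceil$ rounds of equal weight. In each round, run Compare$(K,R)$ with $K=B(z,R)\cap B(z_0,R_0)$.

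- If some candidate for this round has loss below $11\varepsilon_s(c)$ and minimizer $z'\in K$, replace $(z,R)$ by $(z',R/2)$.
- Otherwise, replace $R$ by $\min\{2R,2R_0\}$.

The number and location of the queries are as claimed.

**Proof of (a).** Suppose that a candidate $\varphi$ has minimizer $a\in B(z_0,R_0)$ and loss below $\varepsilon_s(c)$. Call a round *clean* if the loss of $\varphi$ in it is below $11\varepsilon_s(c)$. Fewer than $N/11$ rounds are not clean. Consider the potential
$$\Psi=\max\{2\|z-a\|,R\}^2/R,$$
which is initially at most $4R_0$. Any round multiplies $\Psi$ by at most $18$.

A clean round at least halves $\Psi$. If the first case applies, (b) gives $\|z'-a\|\le R/4$, so the new potential is $R/2$. If the second applies, then $R<\|z-a\|\le2R_0$. As $R/R_0$ is a power of two, $R$ doubles, while the maximum stays the same.

At the start of the last clean round, therefore,
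$$\Psi\le8R_0\,2^{-10N/11}18^{N/11}\le8R_0\,2^{-N/2}.$$
All queries of that round lie within $\|z-a\|+3R/2\le2\Psi$ of $a$. Since $3LR_0\le2^\Lambda Z$, the gradient of $\varphi$ has norm at most $cZ/2$ at each of them. The loss in that round is then at least $c/2$, so the round is not clean. This is a contradiction. ∎

### A.4 Choosing the probes

The subspace in Lemma 6 is unknown, and the bias can suggest arbitrarily many false directions. Moreover, Assumption 1 is not preserved by convex combinations, which the minimax argument requires. The next lemma handles both difficulties.

**Lemma 8.** *There is a deterministic rule that, whatever the replies, makes $O(\Lambda^p)$ probes $(y_j,g_j)$ in $B(x,2r)$ and has the following property. Let $\tilde f=\sum_i\alpha_if_i$ be a finite convex combination of functions that satisfy Assumption 1 and satisfy (2) at all the probes. If $\langle\nabla\tilde f(y_j),g_j\rangle\ge Z^2$ for every $j$, then*
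$$\min_{B(x,r)}\tilde\varphi\le\tilde f(x)-\gamma Z^2.\tag{4}$$

*Proof.* For a reply $g$, put $e=g/\|g\|$ (or $e=0$ if $g=0$) and $w=\max\{4\|g\|/\delta,Z\}$. When we run Lemma 7 on an affine subspace $x+V$, we use the margin $c=\delta/40$ and the answers $(P_Ve,w)$.

We give one rule for general $m$ and one for small $m$. For either rule, suppose that $\tilde f$ satisfies the hypotheses but violates (4). We first record three consequences.

First, the minimizer of $\tilde\varphi$ on any $x+V$ lies in $B(x,r)$. Otherwise, by strong convexity, moving a distance $r$ towards it would decrease $\tilde\varphi$ by at least $\ell r^2/2=\gamma Z^2$.

Second, at a probe put $a=\langle\nabla\tilde f,e\rangle$ and $\varrho^2=\sum_i\alpha_i\|\nabla f_i\|^2$. Inequality (2) reads
$$\delta\|\nabla f_i\|^2+\|g\|^2\le2\langle\nabla f_i,g\rangle+10^{-4}Z^2.\tag{5}$$
Averaging and using $Z^2\le a\|g\|$ gives
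$$\delta\varrho^2+\|g\|^2\le2.0001\,a\|g\|.$$
Since $a\le\varrho$, it follows that $\varrho\le2.0001\|g\|/\delta$ and $Z^2\le2.0001\|g\|^2/\delta$. In particular $w=4\|g\|/\delta$. From (5), $\|\nabla f_i\|\le2\|g\|/\delta+0.01Z/\sqrt\delta\le3w/4$. The averaged inequality also gives $a\ge\|g\|/2.0001$ and, by AM–GM, $\varrho\sqrt\delta\le1.0001a$. Altogether,
$$\|\nabla\varphi_i\|\le w,\qquad\varrho\le w,\qquad a\ge\frac{\delta w}9,\qquad\varrho\sqrt{\frac{1-m}2}\le\frac{3a}4.\tag{6}$$
So the restrictions of $\varphi_i$ and $\tilde\varphi$ are candidates in every run.

Third, apply Lemma 6 to $f_i$, and let $W_i$ be the span of the resulting $W^0$ and $u_0$. Then $\dim W_i\le k+1$, and at every probe
$$\operatorname{dist}(\nabla f_i,W_i)\le2\eta w.\tag{7}$$

**The rule for $m>1/100$.** Let $\varepsilon=\min_{s\le p}\varepsilon_s(c)$ and $\lambda=\varepsilon^2/(2k+2)$. We explore a tree of subspaces with root $\{0\}$.

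At a node $V$, run Search$(x,r)$ on $x+V$. Put $v_j=e_j-P_Ve_j$ and $\Sigma=\operatorname{avg}_jv_jv_j^\top$, using the weights of this search. Let $U$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at least $\lambda$. Then $U\perp V$ and $\dim U\le1/\lambda$. Fix a smallest $\eta$-net of the unit sphere of $U$. If $\dim V<p$, the children of $V$ are the spaces $V+\mathbb Rv$ with $v$ in the net. The size of the tree is bounded in terms of $(k,m)$, so the rule makes $O(\Lambda^p)$ probes.

For the analysis, let $A=\sum_i\alpha_iP_{W_i}$ and $\|v\|_A^2=v^\top Av$. Then $0\preceq A\preceq I$ and $\operatorname{tr}A\le k+1$. From the root, move to a child whenever its new vector has $\|v\|_A^2>(1-m)/2$. There cannot be $p+1$ orthonormal vectors with this property, because $(p+1)(1-m)/2>k+1$. We therefore reach a node $V$ at which every net vector has $\|v\|_A^2\le(1-m)/2$.

At this node, put $\nu_j=\|P_{U^\perp}v_j\|_A$. Then
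$$\|v_j\|_A\le\sqrt{(1-m)/2}+\eta+\nu_j,$$
$$\operatorname{avg}_j\nu_j^2=\operatorname{tr}(AP_{U^\perp}\Sigma P_{U^\perp})\le\lambda(k+1)<\varepsilon^2.$$
By (7) and Cauchy–Schwarz, $\langle\nabla\tilde f(y_j),v_j\rangle\le\varrho_j\|v_j\|_A+2\eta w_j$. Together with (6), this gives
$$\langle\nabla\tilde\varphi(y_j),P_Ve_j\rangle\ge\frac{a_j}4-(4\eta+\nu_j)w_j\ge(c-\nu_j)w_j.$$
The restriction of $\tilde\varphi$ to $x+V$ has loss at most $\operatorname{avg}_j\nu_j<\varepsilon$, and its minimizer lies in $B(x,r)$. This contradicts Lemma 7(a).

**The rule for $m\le1/100$.** Maintain a list $\mathcal E$ of normalized replies, initially empty.

1. If a subspace $V$ of dimension at most $k$ is within $3/7$ of every member of $\mathcal E$, run Search$(x,r)$ on $x+V$.
2. Otherwise, choose $V$ of dimension $k+1$ within $1/7$ of every member, and run Compare$(B(x,r),r)$ on $x+V$.

Whenever a reply has $\operatorname{dist}(e,V)>6/7$, add $e$ to $\mathcal E$ and start again. Stop when a run finishes. Abort if no suitable $V$ exists or if $|\mathcal E|>15^{k+1}$. Both kinds of run use $O(\Lambda^k)$ probes, and hence so does the rule.

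For the analysis, (2) gives $\|g-\nabla f_i\|\le0.101\|\nabla f_i\|+0.01Z$, so $\|\nabla f_i\|\le1.113\|g\|+0.012Z$. Since $Z^2\le\|\nabla\tilde f\|\,\|g\|$, we get $Z\le1.07\|g\|$, and then $\|g-\nabla f_i\|\le\|g\|/8$. Using (7) and $\eta w=\|g\|/500$, we obtain
$$\|g-\nabla\varphi_i\|\le\|g\|/7,\qquad\operatorname{dist}(e,W_1)\le1/7.\tag{8}$$

Members of $\mathcal E$ are more than $3/7$ apart. Their projections onto $W_1$ are therefore more than $1/7$ apart, and a volume comparison gives $|\mathcal E|\le15^{k+1}$. The choice $V=W_1$ is always available in one of the two cases. So the rule does not abort.

In the final run, every reply satisfies $\|P_Ve\|^2\ge13/49$. By (8),
$$\langle\nabla\varphi_i,P_Ve\rangle\ge\Big(\frac{13}{49}-\frac17\Big)\|g\|\ge\frac{\|g\|}{10}=cw.$$
Thus $\tilde\varphi$ and $\varphi_1$ have zero loss. In case 1, this contradicts Lemma 7(a).

In case 2, Lemma 7(b) shows that the minimizer $\bar y$ of $\varphi_1$ on $x+V$ lies in $B(x,2r)$. Put $v=\nabla\varphi_1(\bar y)$, which is orthogonal to $V$. Let $u_0$ and $W^0$ be given by Lemma 6 for $f_1$.

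- Suppose that $\|v\|\le\sqrt\eta Z$. Then also $\|u_0\|\le\sqrt\eta Z$. By Lemma 6 and (8), every member of $\mathcal E$ is within $1/7+1/500+1.07\sqrt\eta<3/7$ of $W^0$.
- Suppose that $\|v\|>\sqrt\eta Z$. Lemma 6 provides a unit vector $v'\in W_1$ within $2\sqrt\eta$ of $v/\|v\|$. Every $e\in\mathcal E$ is within $1/7$ of $V$, so $|\langle e,v'\rangle|\le1/7+2\sqrt\eta$. By (8), $e$ is within $3/7$ of $W_1\cap v'^\perp$.

In both situations a subspace of dimension at most $k$ qualifies for case 1. This contradicts the use of case 2. ∎

### A.5 Proof of Lemma 2

We use the following case of the minimax theorem of Fan (1953). Let $X$ be a nonempty compact convex subset of a Euclidean space, and let $Y$ be a nonempty convex subset of a vector space. If $\Phi:X\times Y\to\mathbb R$ is continuous and convex in its first argument and affine in its second, then $\min_X\sup_Y\Phi=\sup_Y\min_X\Phi$.

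Make the probes of Lemma 8. If $\mathcal F$ is empty, return $x^+=x$ and $\pi=0$. Otherwise, for $y\in B(x,2r)$, $\pi\ge0$ with $\sum_j\pi_j\le1$, and $\tilde f\in\mathcal F$, define
$$\Phi(y,\pi;\tilde f)=\tilde\varphi(y)-\tilde f(x)+\gamma Z^2-\sum_j\pi_j\Big[\gamma\big(3Z^2-\langle\nabla\tilde f(y_j),g_j\rangle\big)+\omega\big(\tilde f(y_j)-\tilde f(x)\big)\Big].$$
Let $(x^+,\pi)$ minimize $\sup_{\tilde f\in\mathcal F}\Phi$. This choice uses only the replies.

We claim that $\min_{y,\pi}\Phi\le0$ for every $\tilde f\in\mathcal F$. If $\langle\nabla\tilde f(y_j),g_j\rangle\ge Z^2$ for all $j$, take $\pi=0$ and apply Lemma 8. Otherwise, put weight one on an index $j$ that violates this inequality, and take $y=(1-\omega)x+\omega y_j$. By convexity of $\tilde\varphi$,
$$\tilde\varphi(y)\le(1-\omega)\tilde f(x)+\omega\tilde f(y_j)+4\omega\ell r^2.$$
Since $4\omega\ell r^2\le\gamma Z^2$, we again have $\Phi\le0$.

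By the minimax theorem, $\Phi(x^+,\pi;\tilde f)\le0$ for all $\tilde f\in\mathcal F$, including the true $f$. Finally, $f(x^+)\le\varphi(x^+)$, and (5) gives $\langle\nabla f(y_j),g_j\rangle\ge\frac\delta2\|\nabla f(y_j)\|^2-Z^2$. These imply (3). ∎

## B Deferred Proofs for Section 4.4

### B.1 Nested random walls

We use variables $(t,z)\in\mathbb R^q\times\mathbb R^s$, starting point $0$, and integers $B$ and $K$. We fix $B$ first and then take $K$ large. Constants may depend on $(q,s,m,B)$ but not on $K$. Let $\mathbf e_j$ be the unit vector of the coordinate $z_j$.

Put $\rho_0=1$, $a_j=\rho_{j-1}^2/K$ and $\rho_j=a_j/(KB)$. The *level-$j$ cells* are the half-open grid cubes of side $\rho_j$ in the coordinates $(t,z_1,\dots,z_j)$. Each level-$j$ cell projects into one level-$(j-1)$ cell.

For each level-$(j-1)$ cell $Q$, take a bump $\chi_Q$ with values in $[0,1]$ that equals one on $Q$ and is supported inside the union of $Q$ and its adjacent cells. The bumps of one level are scaled translates of a fixed smooth function. Take independent uniform variables $\xi_Q\in[0,1]$.

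Fix an even convex $C^2$ function $\psi$ with $\psi(0)=0$, $\psi''\le2$, and $\psi'(v)=\operatorname{sign}v$ for $|v|\ge1$. Define
$$\phi_j=a_j\sum_Q\xi_Q\chi_Q,\qquad H_j=\frac{a_j}K\psi\Big(\frac{K(z_j-\phi_j)}{a_j}\Big),\qquad\theta_j=\psi'\Big(\frac{K(z_j-\phi_j)}{a_j}\Big).$$
The function $\phi_j$ and its first two derivatives are $O(1/K)$. Hence:

- $0\le H_j\le|z_j|+O(1/K)$ and $\nabla H_j=\theta_j\mathbf e_j+O(1/K)$.
- $\nabla^2H_j$ is a positive semidefinite matrix of rank at most one and norm at most $K^{O(1)}$, plus a matrix of norm $O(1/K)$.

The *label* $\hat\theta_j$ of a level-$j$ cell is the value of $\theta_j$ at its center, rounded towards zero to a multiple of $1/B$. Throughout the cell, $|\hat\theta_j-\theta_j|\le C_{q,s}/B$. The cell is a *hit* if $|\hat\theta_j|<1$.

For a query point, let $J$ be the largest $j\ge1$ for which its level-$j$ cell is not a hit, and let $J=0$ if there is none. The query *opens* its cells at levels $s,s-1,\dots,J$.

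**Lemma 9.** *Suppose that each answer depends only on the query point and the labels of the cells it opens. Let $N_j$ be the number of distinct level-$j$ cells opened by a possibly randomized method in $T$ queries. Then $\mathbb EN_0=O(T/\log^sK)$.*

*Proof.* Fix a level-$(j-1)$ cell $Q$. Call a level-$j$ cell *near* $Q$ if it projects into $Q$ or an adjacent cell, and let $n_Q$ count the opened cells near $Q$. Only the labels of near cells depend on $\xi_Q$.

Condition on all randomness except $\xi_Q$. This determines whether $n_Q\ge1$. The run can branch only when it opens a new near cell, and then in at most $2B+1$ ways. Put $\nu=\lfloor\log K/(2\log(2B+1))\rfloor$. The first $\nu$ near cells that are opened thus belong to a fixed set of at most $(2B+1)^\nu\le\sqrt K$ cells.

Opening $Q$ requires opening a hit that projects into $Q$. A fixed cell that projects into $Q$ is a hit with probability at most $2/K$, because $\chi_Q=1$ there. Therefore
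$$\Pr[Q\text{ is opened}]\le\Pr[n_Q>\nu]+\frac2{\sqrt K}\Pr[n_Q\ge1]\le\Big(\frac1\nu+\frac2{\sqrt K}\Big)\mathbb En_Q.$$
Since $\sum_Qn_Q\le3^{q+s}N_j$, summing gives $\mathbb EN_{j-1}=O(\mathbb EN_j/\log K)$. Finally, $N_s\le T$. ∎

### B.2 Proof of Theorem 5(i)

Rescaling $f$ and its argument preserves $L/\ell$ and $\ell F/\epsilon$, so we may assume $\ell=1$ and $\epsilon=1/5$. Take $q=1$, $s=k$ and $G_j=(8/\sqrt m)^j$. Let $\mathbf e_0$ be the unit vector of $t$, and put $\hat\theta_0=-1$. Consider
$$f=h(t)+\sum_{j=1}^kG_jH_j,\qquad g=\sum_{j=J}^kG_j\hat\theta_j\mathbf e_j,$$
where $h$ is $C^2$, $-1\le h'\le0$ and $|h''|\le1/2$. For large $L$ we can choose $K$ with $\log K=\Theta(\Lambda)$ such that Assumption 1 holds.

Suppose that $J\ge1$, or that $J=0$ and $h'(t)=-1$. For $B$ and then $K$ large enough,
$$\|\nabla f\|\ge\frac{G_J}2,\qquad\|g-\nabla f\|\le\sum_{j=0}^{J-1}G_j+\frac{\sqrt m}4\le\frac{\sqrt m\,G_J}2.$$
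At such points the answer $g$ satisfies Assumption 4, and $\|\nabla f\|^2>\epsilon$. At all other points, let the oracle return $\nabla f$.

Run a deterministic method for $T$ queries on the answers $g$, which do not involve $h$. By Lemma 9, we can fix the variables $\xi_Q$ so that only $N_0=O(T/\Lambda^k)$ unit intervals of the $t$-axis are opened.

Now let $-h'$ be the indicator of the $2$-neighborhood of these intervals, convolved with the triangular probability density on $[-2,2]$. This $h$ has the required properties, and $h'=-1$ on the opened intervals. The true oracle therefore produces the same run, and the method does not succeed.

Finally, $f(0)-\inf f\le\int|h'|+1\le5N_0+1$. This is at most $F$ whenever $F\ge2$ and $T$ is at most a small multiple of $F\Lambda^k$. ∎

### B.3 Proof of Theorem 5(ii)

We construct a function with at most two active walls at each point, together with an oracle that imitates all $s$ walls.

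**The function.** Let $q=s-1$. Let $v_1,\dots,v_s\in\mathbb R^q$ be unit vectors with $\langle v_i,v_j\rangle=-1/(s-1)$ for $i\ne j$. The function
$$h_0(t)=\min_{u\in\mathbb Z^q}\max_j\langle v_j,t-u\rangle$$
is nonnegative, periodic and piecewise affine, with gradient in $\{v_1,\dots,v_s\}$ almost everywhere. Put $D=\log^{s/2}K$ and $h_D(t)=Dh_0((t-t_0)/D)$, where $t_0$ is uniform on $[0,D]^q$ and independent of the walls.

Fix a smooth mollifier of large constant radius $\varrho$. Let $h$ be the mollification of $h_D$, and let $\alpha_j$ be the mollification of the indicator of $\{\nabla h_D=v_j\}$. Then $\sum_j\alpha_j=1$ and $\nabla h=\sum_j\alpha_jv_j$.

Let $X$ be the set where at least three $\alpha_j$ are nonzero, and let $\chi$ be the mollified indicator of $\{\operatorname{dist}(\cdot,X)>\varrho\}$. Thus $\chi=0$ on $X$, and $\chi=1$ at distance more than $2\varrho$ from $X$.

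On $[-1,2]^q$, the function $h_0$ is affine on each region of a finite hyperplane arrangement. If $\chi(t)\ne1$, then $(t-t_0)/D$, reduced modulo $\mathbb Z^q$, is within $3\varrho/D$ of two distinct hyperplanes. For each fixed $t$, it follows that
$$\Pr[\chi(t)\ne1]=O(D^{-2}).\tag{9}$$

Choose a bounded $C^2$ function $\Gamma$ with $\Gamma(u)=u$ on $[0,7]$, $0\le\Gamma'\le1$ and bounded $\Gamma''$. Define
$$f=h(t)+\tfrac12\|z\|^2+\chi(t)\sum_{j=1}^s\alpha_j(t)\Gamma(H_j).$$
At most two of the products $\chi\alpha_j$ are nonzero at any point. The Hessian is therefore a matrix of norm $O(1)$, plus a positive semidefinite matrix of rank at most two and norm at most $K^{O(1)}$. Also $f\ge0$ and $f(0)=O(D)$. So Assumption 1 holds with $k=2$, and we may take $\ell=\Theta(1)$, $\Lambda=\Theta(\log K)$ and $F=\Theta(D)$.

**The oracle.** Call a point *regular* if $J\ge1$ and $\chi(t)=1$. At other points, return the exact gradient. At a regular point,
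$$\nabla f=z+\sum_j\alpha_j\big(v_j+\Gamma'(H_j)\theta_j\mathbf e_j\big)+\text{error},$$
where the error is uniformly as small as we wish once $\varrho$ and $K$ are large. In particular $\|\nabla f-z\|\le2$.

If $\|z\|\ge6$, return $g=z$. Then $\|\nabla f\|\ge4$, and Assumption 4 holds because $m\ge1/4$.

If $\|z\|<6$, then $\Gamma'(H_j)=1$ and $\|\nabla f\|\le8$. Put $u=\hat\theta_J\mathbf e_J-v_J/2$ and return $g=u/(2s)$. For large $B$ we have $\hat\theta_J\theta_J\ge3/4$. Hence $\langle u,z\rangle\ge-O(1/K)$, and
$$\langle u,v_j+\theta_j\mathbf e_j\rangle\ge\frac1{2(s-1)}\qquad\text{for every }j.$$
So $\langle u,\nabla f\rangle\ge1/(2s)$ for large $\varrho$ and $K$. Since $\|u\|^2=5/4$, we obtain $\|\nabla f\|^2\ge1/(5s^2)$ and
$$\|g-\nabla f\|^2\le\|\nabla f\|^2-\frac3{16s^2}\le m\|\nabla f\|^2.$$
The last step uses $\|\nabla f\|\le8$ and $s^2(1-m)\le1/400$. With $\epsilon=1/(10s^2)$, no regular point is a success.

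**The count.** Consider the run in which the two formulas for $g$ are used whenever $J\ge1$, regardless of $\chi$, and which stops when $J=0$. This run is independent of $t_0$, and it agrees with the true run up to the first non-regular query. By Lemma 9 and (9), the probability of such a query among the first $T$ is
$$O\big(T/\log^sK+T/D^2\big)=O(T/\Lambda^s).$$
A method that succeeds with probability at least $2/3$ on every instance therefore needs $T=\Omega(\Lambda^s)$ queries. Since $\ell F/\epsilon=\Theta(\Lambda^{s/2})$, this is the claim. ∎
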